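# Quasi-kernel polynomials of transpose-free QMR for positive definite matrices: a threshold at condition number nine

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residual polynomials of the transpose-free quasi-minimal residual method (TFQMR) are quasi-kernel polynomials built from products of Lanczos polynomials. We ask whether the method converges on Hermitian positive definite systems at a speed that depends only on the condition number $\kappa$. For exact arithmetic and the usual second starting vector $s_0=\overline{r_0}$, it is shown that this is so if, and only if, $\kappa\leqslant 9$. For $\kappa<9$, the worst-case asymptotic convergence factor is found in closed form. For $\kappa=9$, the worst-case residual after $n$ steps decays like $\exp(-\Theta(\sqrt{n\log n}))$. For every $\kappa>9$, there are systems of each order $N$ whose relative residuals stay above a positive constant, independent of $N$, during the first $N-1$ steps. The zeros of the corresponding quasi-kernel polynomials approach an ellipse around the origin. In the same setting, the worst-case residual of the conjugate gradients squared algorithm is determined up to an absolute constant, for every step and every $\kappa>1$.

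*Keywords:* Quasi-kernel polynomials; transpose-free QMR; conjugate gradients squared; worst-case convergence; orthogonal polynomials; incomplete polynomials.

## 1. Introduction

Let $Ax=b$ be a Hermitian positive definite system with condition number at most $\kappa$. The conjugate gradient algorithm (CG) converges at least with the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per step, whatever the order of $A$. Several methods for non-Hermitian systems inherit this property. If the second starting vector of the Lanczos process is $s_0=\overline{r_0}$, then the biconjugate gradient method reduces to CG, and the quasi-minimal residual method (QMR) reduces to the minimal residual method.

There is no such reduction for the transpose-free methods. In Sonneveld's conjugate gradients squared algorithm (CGS) [11], the CG residual polynomial is replaced by its square. Freund [3] showed that the residual polynomials of his transpose-free QMR method (TFQMR) [5] are the quasi-kernel polynomials derived from these squares and from products of consecutive CG polynomials. This basis is not orthogonal, even for Hermitian $A$. It is therefore natural to ask whether TFQMR, applied to the easiest class of systems, obeys any convergence bound in terms of $\kappa$ alone.

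It has long been known that squaring can produce large intermediate residuals, also in the positive definite case; see van der Vorst [12,13] and the comparisons in [9]. TFQMR was designed to remove these peaks, and it can be viewed as a residual smoothing of CGS [14]. Convergence theorems for TFQMR were obtained by Freund [4]. They contain a factor that depends on the recurrence matrix of the basis, and so they are not bounds in terms of $\kappa$. The recent lower bounds for transpose-free computations in [6] concern the information that is lost without $A^{\mathrm T}$, and no information is lost for Hermitian $A$. We are not aware of an earlier determination of the worst-case behavior of either method on positive definite systems.

In this paper, we show that this behavior is governed by the number
$$R=R(\kappa):=\frac{(\kappa+3)^{3/2}+\sqrt\kappa\,(\kappa-9)}{(\kappa+3)^{3/2}-\sqrt\kappa\,(\kappa-9)}. \tag{1.1}$$
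All results are for exact arithmetic and $s_0=\overline{r_0}$, and the worst case is taken over matrices of all orders. The worst $k$th relative CGS residual lies between $\frac12\sqrt\kappa\,R^k$ and $120\sqrt\kappa\,R^k$. For $\kappa<9$, the asymptotic convergence factor of TFQMR is $\sqrt R$. At $\kappa=9$, where $R=1$, TFQMR still converges uniformly, although CGS does not. For $\kappa>9$, the CGS residuals can be exponentially large at all large steps of one run, and then TFQMR stagnates.

Logarithmic potential theory has been applied to CG itself by Beckermann and Kuijlaars [1], among others. The extremal measure that we need is the one known from the theory of incomplete polynomials [8,10]. We combine it with a rearrangement argument and with Boole's lemma [7], in order to obtain estimates that hold for every spectral measure and every degree.

The paper is arranged as follows. Section 2 describes the polynomials. In Section 3, we prove the basic estimate, and in Section 4 it is applied to CGS. Section 5 contains the construction of a measure for which all basis polynomials are large. In Section 6, we prove the convergence theorem for TFQMR, and Section 7 deals with zeros. Section 8 contains some concluding remarks.

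Throughout, $\kappa>1$ is fixed, and $\mathscr P_n$ is the set of polynomials of degree at most $n$. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line. We write $\Lambda_n:=\sqrt{n\log n}$.

## 2. The polynomials of CGS and TFQMR

### 2.1. The setting

After scaling, we may assume that the spectrum of $A$ lies in $[1,\kappa]$ and that the initial residual satisfies $\|r_0\|_2=1$. Let $\mu$ be the spectral measure of $A$ and $r_0$. It is a probability measure on $[1,\kappa]$, and
$$\|\varphi(A)r_0\|_2=\|\varphi\|:=\Big(\int|\varphi|^2\,\mathrm d\mu\Big)^{1/2}.$$
We also admit probability measures on $[1,\kappa]$ with infinite support. The number of support points is denoted by $J\leqslant\infty$.

For $0\leqslant k<J$, let $p_k$ be the orthonormal polynomials for $\mu$, with positive leading coefficients. Let $T_k$, $k\leqslant J$, be the associated $k\times k$ Jacobi matrices, with off-diagonal entries $a_1,\ldots,a_{k-1}>0$. Their spectra lie in $[1,\kappa]$, and
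$$p_k(\lambda)=\frac{\det(\lambda I-T_k)}{a_1\cdots a_k}. \tag{2.1}$$
Since $s_0=\overline{r_0}$, the Lanczos polynomials are the CG residual polynomials
$$\phi_k:=\frac{p_k}{p_k(0)},\qquad\text{and}\qquad |\phi_k|=\|\phi_k\|\,|p_k|. \tag{2.2}$$
We set
$$f_{2k}:=\phi_k^2,\qquad f_{2k-1}:=\phi_{k-1}\phi_k .$$
The norms $\|f_j\|$, $j\leqslant 2J-2$, are positive; for odd $j$, this follows from $\int\lambda p_{k-1}p_k\,\mathrm d\mu=a_k$.

The $k$th CGS residual is $f_{2k}(A)r_0$. The $n$th TFQMR residual is $\psi_n(A)r_0$, where $\psi_n$ is the quasi-kernel polynomial derived from the basis $f_j/\|f_j\|$ [3, Section 6.3]. Since $f_j(0)=1$, the formula in [3, Theorem 3.2] reads
$$\psi_n=\tau_n^2\sum_{j=0}^n\frac{f_j}{\|f_j\|^2},\qquad \frac1{\tau_n^2}:=\sum_{j=0}^n\frac1{\|f_j\|^2},\qquad n\leqslant 2J-2. \tag{2.3}$$
CGS terminates at step $J$, and TFQMR at step $2J-1$. From termination on, the residuals are counted as zero.

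**Definition 2.1.** We denote by $E_k^{\rm CGS}(\kappa)$ and $E_n^{\rm TFQMR}(\kappa)$ the suprema of the relative residual norms after $k$ steps of CGS and $n$ steps of TFQMR, respectively. The suprema are over all Hermitian positive definite matrices, of any order, with condition number at most $\kappa$, and over all $r_0\neq0$, with $s_0=\overline{r_0}$.

Measures with infinite support can be used for lower bounds. Indeed, the spectral measure of $T_N$ and $r_0=e_1$ is the $N$-point Gauss rule for $\mu$, which has the same moments as $\mu$ up to degree $2N-1$. Therefore,
$$\text{for } n<N,\ \text{the polynomials } f_n,\psi_n \text{ and their norms are the same for }\mu\text{ and for }(T_N,e_1). \tag{2.4}$$

### 2.2. Elementary bounds

The upper bound in the following lemma is the standard one [3].

**Lemma 2.2.** *For $1\leqslant n\leqslant 2J-2$,*
$$\tau_n^2\leqslant\|\psi_n\|\leqslant\sqrt{n+1}\,\min_{j\leqslant n}\|f_j\|,\qquad \|\psi_{n-1}\|+\|\psi_n\|\geqslant\frac{\tau_n^2}{\|f_n\|}. \tag{2.5}$$

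**Proof.** We have $f_0=1$, and $\int f_j\,\mathrm d\mu\geqslant0$ for all $j$. Hence $\|\psi_n\|\geqslant\int\psi_n\,\mathrm d\mu\geqslant\tau_n^2$. By the triangle and Cauchy–Schwarz inequalities, $\|\psi_n\|\leqslant\tau_n^2\sum_j\|f_j\|^{-1}\leqslant\sqrt{n+1}\,\tau_n$, and $\tau_n\leqslant\|f_j\|$ for $j\leqslant n$. The last assertion follows from
$$\frac{f_n}{\|f_n\|^2}=\frac{\psi_n}{\tau_n^2}-\frac{\psi_{n-1}}{\tau_{n-1}^2}$$
and $\tau_n\leqslant\tau_{n-1}$. □

### 2.3. The number $R$

Set
$$\beta:=\frac{4\kappa}{\kappa+3},\qquad a:=\frac{\beta-1}4=\frac{3(\kappa-1)}{4(\kappa+3)}.$$
Then $1<\beta<\min\{4,\kappa\}$, and $a$ is the capacity of $[1,\beta]$. Let $g$ be the Green function of the complement of $[1,\beta]$, with pole at infinity. Using $\kappa-\beta=\beta(\kappa-1)/4$, one obtains
$$\Gamma:=\mathrm e^{g(\kappa)}=\frac{2+\sqrt\beta}{2-\sqrt\beta}>3,\qquad \Gamma_0:=\mathrm e^{g(0)}=\frac{\sqrt\beta+1}{\sqrt\beta-1}>3.$$
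Multiplying out gives
$$\frac{\Gamma}{\Gamma_0^2}=\frac{2+\sqrt\beta\,(\beta-3)}{2-\sqrt\beta\,(\beta-3)}=R. \tag{2.6}$$
This formula indicates the shape of the extremal measures. They are essentially carried by $[1,\beta]$, and they have a small mass near $\kappa$ that CG has not yet detected.

## 3. An estimate for the Lanczos polynomials

Since $\|\phi_k^2\|\leqslant\|\phi_k\|\max_{[1,\kappa]}|\phi_k|$, our aim in this section is a pointwise bound for $\|\phi_k\|\,|\phi_k|$.

We use the variable
$$\xi(\lambda):=\frac{\kappa/\lambda-1}{\kappa-1},\qquad \xi_\infty:=-\frac1{\kappa-1}.$$
It maps $[1,\kappa]$ onto $[0,1]$, with $\xi(\kappa)=0$, and its inverse is written $\lambda(\eta)$. Note that
$$1-\frac\lambda\theta=\frac{\xi(\lambda)-\xi(\theta)}{\xi(\lambda)-\xi_\infty}. \tag{3.1}$$
Let $\omega$ be the measure on $[0,1]$ with density $1/(\pi\sqrt{\eta(1-\eta)})$.

### 3.1. A family of potentials

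**Lemma 3.1.** *There is a constant $c_0=c_0(\kappa)>0$ with the following property. For each $y\in[0,1]$, there is a probability measure $\sigma_y\leqslant2\omega$ such that*
$$V_y(z):=\log|z-y|+\int\log|z-\eta|\,\mathrm d\sigma_y(\eta)$$
*satisfies, for all $z\in[0,1]$,*
$$V_y(z)-V_y(\xi_\infty)\leqslant\log R-c_0y+\log\min\{1,\,10|z-y|\}. \tag{3.2}$$

**Proof.** We begin with $y=0$, and we take the measure that belongs to polynomials with half of their zeros at the origin [10]:
$$\mathrm d\sigma_0(\eta):=\frac2{\pi\eta}\sqrt{\frac{\eta-1/4}{1-\eta}}\,\mathrm d\eta,\qquad \tfrac14<\eta<1.$$
Clearly, $\sigma_0\leqslant2\omega$. Its density is $2-1/(2\eta)$ times the arcsine density of $[\frac14,1]$, whose Cauchy transform is $((z-\frac14)(z-1))^{-1/2}$. It follows that $\sigma_0$ has mass one and that
$$\frac1z+\int\frac{\mathrm d\sigma_0(\eta)}{z-\eta}=\frac{2w}z,\qquad w:=\sqrt{\frac{z-1/4}{z-1}},\quad \operatorname{Re}w>0.$$
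By integrating, and by comparing both sides as $z\to\infty$, we obtain
$$V_0(z)=V_*+\log\left|\frac{2w-1}{2w+1}\right|+2\log\left|\frac{1+w}{1-w}\right|,\qquad V_*:=\log\frac{27}{256}.$$
Thus $W:=V_*-V_0$ decreases strictly from $+\infty$ to $0$ on $[0,\frac14]$. It vanishes on $[\frac14,1]$, where the boundary values of $w$ are imaginary. At $z=\xi_\infty$ we have $w=1/\sqrt\beta$, and so, by (2.6),
$$V_0(\xi_\infty)=V_*-\log R. \tag{3.3}$$

Next, let $y=\sin^2\alpha$, where $0\leqslant\alpha\leqslant\frac12\pi$. The map $t\mapsto\sin^2t$ carries the uniform probability measure on $\mathbb R/\pi\mathbb Z$ to $\omega$. Let $\tilde\sigma$ be the even measure that it carries to $\sigma_0$. We define $\sigma_y$ as the image of $\tilde\sigma$ under $t\mapsto\sin^2(t+\alpha)$, or equivalently under $t\mapsto\sin^2(t-\alpha)$. Since $\tilde\sigma$ is at most twice the uniform measure, $\sigma_y\leqslant2\omega$.

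From $\sin^2u-\sin^2v=\sin(u+v)\sin(u-v)$, we have
$$\prod_\pm\big(\sin^2(\vartheta\pm\alpha)-\sin^2t\big)=\prod_\pm\big(\sin^2\vartheta-\sin^2(t\pm\alpha)\big).$$
Take logarithms of the moduli, and integrate with respect to $\delta_0+\tilde\sigma$. This gives
$$2V_y(\sin^2\vartheta)=V_0(\sin^2(\vartheta+\alpha))+V_0(\sin^2(\vartheta-\alpha)),\qquad\vartheta\in\mathbb C. \tag{3.4}$$
For real $\vartheta$, it follows that $V_y\leqslant V_*$ on $[0,1]$. Also, $V_y(z)\leqslant\log|z-y|$ on $[0,1]$, and $\mathrm e^{-V_*}<10$. In view of (3.3), it only remains to prove that
$$V_y(\xi_\infty)\geqslant V_0(\xi_\infty)+c_0y. \tag{3.5}$$

Define $h>0$ by $\sin^2(\mathrm ih)=\xi_\infty$. By (3.4) and symmetry under complex conjugation, $V_y(\xi_\infty)=V_0(\sin^2(\alpha+\mathrm ih))$. For real $t$, the function
$$\log|\sin(\vartheta-t)|-\operatorname{Im}\vartheta=\log\left|\tfrac12\big(1-\mathrm e^{2\mathrm i(\vartheta-t)}\big)\right|,\qquad \operatorname{Im}\vartheta>0,$$
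is the Poisson integral of its boundary values. Therefore,
$$V_y(\xi_\infty)=V_*+4h-\int_{-\pi/2}^{\pi/2}P(\alpha-v)\,W(\sin^2v)\,\mathrm dv,\qquad P(v):=\frac{\sinh2h}{\pi(\cosh2h-\cos2v)}. \tag{3.6}$$
For each $u>0$, the set where $W(\sin^2v)>u$ is an interval $(-\gamma,\gamma)$, with $\gamma=\gamma(u)\in(0,\frac16\pi)$. Moreover,
$$\frac{\mathrm d}{\mathrm d\alpha}\int_{-\gamma}^{\gamma}P(\alpha-v)\,\mathrm dv=P(\alpha+\gamma)-P(\alpha-\gamma)\leqslant-c_1\sin2\gamma\,\sin2\alpha,$$
where $c_1:=2\sinh2h/(\pi(\cosh2h+1)^2)$. We integrate this from $0$ to $\alpha$, and then over $u>0$. By (3.6), the result is (3.5), with $c_0:=c_1\int_0^\infty\sin2\gamma(u)\,\mathrm du$. □

### 3.2. Small values of orthonormal polynomials

We use Boole's lemma [7]: if $d_i>0$, $\xi_i\in\mathbb R$ and $v>0$, then the set of real $\eta$ with $|\sum_i d_i/(\eta-\xi_i)|>v$ has Lebesgue measure $2\sum_i d_i/v$. For real $d_i$ of either sign, splitting the sum into two parts gives the upper bound $4\sum_i|d_i|/v$.

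**Lemma 3.2.** *Let $1\leqslant k<J$, and let $\sigma\leqslant2\omega$ be a probability measure. Then*
$$\int\log|p_k(\lambda(\eta))|\,\mathrm d\sigma(\eta)\geqslant-\log(120\sqrt\kappa).$$

**Proof.** Let $\theta_i$ be the eigenvalues of $T_k$, let $u_i$ be real orthonormal eigenvectors, and set $\xi_i:=\xi(\theta_i)$. By (2.1), $1/p_k(\lambda)=a_k[(\lambda I-T_k)^{-1}]_{1k}$. With (3.1), this becomes
$$\frac1{p_k(\lambda(\eta))}=-(\eta-\xi_\infty)\sum_{i=1}^k\frac{d_i}{\eta-\xi_i},\qquad d_i:=\frac{a_k\,u_i(1)\,u_i(k)}{\theta_i}. \tag{3.7}$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_i|d_i|\Big)^2\leqslant[T_k^{-1}]_{11}\,a_k^2\,[T_k^{-1}]_{kk}\leqslant a_k^2\,[T_k^{-1}]_{kk}.$$
Let $d$ and $d'$ be the last diagonal entries of $T_{k+1}$ and $T_{k+1}^{-1}$. Since $T_{k+1}+\kappa T_{k+1}^{-1}\leqslant(\kappa+1)I$, the Schur complement formula gives
$$a_k^2\,[T_k^{-1}]_{kk}=d-\frac1{d'}\leqslant\kappa+1-\kappa d'-\frac1{d'}\leqslant(\sqrt\kappa-1)^2 .$$
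Furthermore, $0<\eta-\xi_\infty\leqslant\kappa/(\kappa-1)$ on $[0,1]$. Thus, by (3.7) and Boole's lemma, the set of $\eta\in[0,1]$ with $1/|p_k(\lambda(\eta))|>v$ has Lebesgue measure at most $4\sqrt\kappa/v$.

A subset of $[0,1]$ of Lebesgue measure $m$ has $\omega$-measure at most $(4/\pi)\arcsin\sqrt{m/2}\leqslant\sqrt m$. Taking $v=16\sqrt\kappa\,\mathrm e^t$, we conclude that
$$\sigma\big\{\eta \;\big|\; -\log|p_k(\lambda(\eta))|>\log(16\sqrt\kappa)+t\big\}\leqslant \mathrm e^{-t/2},\qquad t>0.$$
Integration over $t$ proves the lemma, because $16\mathrm e^2<120$. □

### 3.3. The estimate

**Theorem 3.3.** *Let $\mu$ be any probability measure on $[1,\kappa]$, let $1\leqslant k<J$, and let $\theta_1,\ldots,\theta_k$ be the zeros of $\phi_k$. Then, for all $\lambda\in[1,\kappa]$,*
$$\|\phi_k\|\,|\phi_k(\lambda)|\leqslant120\sqrt\kappa\,R^k\,\mathrm e^{-c_0k\,\xi(\lambda)}\prod_{i=1}^k\min\{1,\,10|\xi(\lambda)-\xi(\theta_i)|\}. \tag{3.8}$$
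*In particular,*
$$\|\phi_k^2\|\leqslant120\sqrt\kappa\,R^k. \tag{3.9}$$

**Proof.** Set $y:=\xi(\lambda)$. By (3.1),
$$\log|\phi_k(\lambda)|+\int\log|\phi_k(\lambda(\eta))|\,\mathrm d\sigma_y(\eta)=\sum_{i=1}^k\big(V_y(\xi(\theta_i))-V_y(\xi_\infty)\big).$$
By (2.2) and Lemma 3.2, the integral is at least $\log\|\phi_k\|-\log(120\sqrt\kappa)$. Each term on the right-hand side is bounded by (3.2). □

## 4. The worst case for CGS

The bound (3.9) is sharp up to an absolute constant.

**Theorem 4.1.** *For all $\kappa>1$ and $k\geqslant1$,*
$$\tfrac12\sqrt\kappa\,R^k\leqslant E_k^{\rm CGS}(\kappa)\leqslant120\sqrt\kappa\,R^k .$$
*The lower bound is reached by a real tridiagonal matrix of order $k+1$.*

**Proof.** In view of (3.9), only the lower bound has to be shown. Let $u_j$ be the Chebyshev polynomials of the second kind, transplanted to $[1,\beta]$. Then $u_j(\kappa)=\Gamma^j+\Gamma^{j-2}+\cdots+\Gamma^{-j}$, and $|u_j(0)|$ is the same expression in $\Gamma_0$. Hence
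$$u_j(\kappa)\geqslant\Gamma u_{j-1}(\kappa),\qquad u_k(\kappa)\geqslant\Gamma^k,\qquad|u_k(0)|\leqslant\tfrac98\Gamma_0^k. \tag{4.1}$$

Let $T_k$ have diagonal entries $1+2a$ and off-diagonal entries $a$. Its spectrum lies in $(1,\beta)$, and $[(\lambda I-T_k)^{-1}]_{kk}=u_{k-1}(\lambda)/(au_k(\lambda))$. We extend it to a Jacobi matrix $A=T_{k+1}$ by means of the entries
$$a_k:=a\sqrt{\kappa+3},\qquad d:=\kappa-\tfrac34(\kappa-1)\frac{u_{k-1}(\kappa)}{u_k(\kappa)},$$
where $d$ is the last diagonal entry. Note that $a_k^2/a=\frac34(\kappa-1)$. The Schur complement of the leading block in $\kappa I-A$ is zero. In $A-I$, it is
$$(\kappa-1)\Big(1-\frac34\Big(\frac{u_{k-1}(\kappa)}{u_k(\kappa)}+\frac k{k+1}\Big)\Big)>0 .$$
Thus the spectrum of $A$ lies in $[1,\kappa]$ and contains $\kappa$.

For $r_0=e_1$, we have $p_j=u_j$ for $j<k$, and $p_k=u_k/\sqrt{\kappa+3}$. Since $\Gamma=(2+\sqrt\beta)^2(\kappa+3)/12\geqslant\frac34(\kappa+3)$, it follows that $\Gamma^2-1\geqslant\frac89\Gamma^2\geqslant2(\kappa+3)$. By (4.1),
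$$\frac1{\mu(\{\kappa\})}=\sum_{j=0}^kp_j(\kappa)^2\leqslant u_k(\kappa)^2\Big(\frac1{\Gamma^2-1}+\frac1{\kappa+3}\Big)\leqslant\frac{3u_k(\kappa)^2}{2(\kappa+3)} .$$
Finally, with (4.1) and (2.6),
$$\|\phi_k^2\|\geqslant\mu(\{\kappa\})^{1/2}\,\frac{u_k(\kappa)^2}{u_k(0)^2}\geqslant\sqrt{\tfrac23}\cdot\tfrac{64}{81}\,\sqrt\kappa\,R^k>\tfrac12\sqrt\kappa\,R^k.\qquad\square$$

## 5. A measure for which all basis polynomials are large

The matrix in Theorem 4.1 depends on $k$. It says nothing about TFQMR, since by (2.5) a single small $\|f_j\|$ makes the later TFQMR residuals small. We need one measure that is nearly extremal for all degrees. It is obtained by placing near $\kappa$ a sequence of masses that CG detects one after another.

Let $\omega_\beta$ be the arcsine probability measure on $[1,\beta]$, and set
$$t_i:=\kappa-\frac{\kappa-\beta}{i+1},\qquad \ell_i:=i^2\log(i+1),\qquad \mu_*:=\frac1Z\Big(\omega_\beta+\sum_{i=1}^\infty\Gamma^{-2\ell_i}\delta_{t_i}\Big). \tag{5.1}$$
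Here $Z$ is chosen such that $\mu_*$ has mass one. Note that $t_0=\beta$. Expansion in Chebyshev polynomials shows that
$$|Q(z)|\leqslant\sqrt{2k+1}\,\mathrm e^{kg(z)}\,\|Q\|_{L^2(\omega_\beta)},\qquad Q\in\mathscr P_k,\ z\in\mathbb C. \tag{5.2}$$

**Proposition 5.1.** *For $\mu=\mu_*$ and all $j\geqslant2$,*
$$\|f_j\|\geqslant R^{j/2}\,\mathrm e^{-C\Lambda_j}. \tag{5.3}$$
*Moreover, $|p_j(0)|=\Gamma_0^j\,\mathrm e^{O(\Lambda_j)}$, and the leading coefficient of $p_j$ is at least $a^{-j}\mathrm e^{-C\Lambda_j}$.*

**Proof.** It suffices to consider large degrees. Let $k$ be large, and let $m$ be the least integer with $\ell_m\geqslant k$. Then $m$ is of exact order $\sqrt{k/\log k}$. Consequently,
$$m\log m,\qquad k/m,\qquad \ell_{m+1}-k\qquad\text{all lie between } c\Lambda_k\text{ and }C\Lambda_k. \tag{5.4}$$
Let $p$ be either $p_k$ or $p_{k-1}$, and let $k'$ be its degree.

First, we locate the zeros of $p$. If $\theta$ is a zero and $Q:=p/(\lambda-\theta)$, then $\int(\lambda-\theta)Q^2\,\mathrm d\mu_*=0$. If we had $\theta\geqslant t_m$, then this relation and (5.2) would give
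$$(t_1-\beta)\int Q^2\,\mathrm d\omega_\beta\leqslant\kappa\sum_{i>m}\Gamma^{-2\ell_i}Q(t_i)^2\leqslant\kappa(2k+1)\sum_{i>m}\Gamma^{2k-2\ell_i}\int Q^2\,\mathrm d\omega_\beta .$$
By (5.4), this is impossible for large $k$. Furthermore, no interval $[t_{i-1},t_i]$ contains two zeros $\theta,\theta'$. Otherwise, $p^2/((\lambda-\theta)(\lambda-\theta'))$ would be nonnegative on the support of $\mu_*$ and would have integral zero. Hence
$$p(\lambda)=\hat p(\lambda)\prod_{l=1}^{m'}(\lambda-\theta_l),\qquad m'\leqslant m,\quad t_1<\theta_l<t_m, \tag{5.5}$$
where $\hat p$ has degree $k'-m'$ and all its zeros in $[1,t_1]$.

Next, we bound the leading coefficient. Multiply the monic Chebyshev polynomial of degree $k'-m$ for $[1,\beta]$ by $\prod_{i=1}^m(\lambda-t_i)$. The modulus of the product is at most $2a^{k'-m}\kappa^m$ on $[1,\beta]$, and at most $\Gamma^k$ times this number on $[\beta,\kappa]$. The product vanishes at $t_1,\ldots,t_m$, and so its norm is at most $C^ma^{k'}$. Since the monic orthogonal polynomial has minimal norm, the common leading coefficient of $p$ and $\hat p$ is at least $C^{-m}a^{-k'}$.

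Now consider
$$H(z):=\log|\hat p(z)|-(k'-m')\,g(z).$$
This function is harmonic in the complement of $[1,t_1]$ in the extended plane, and we have just seen that $H(\infty)\geqslant-Cm$. From $\|p\|=1$ and (5.5), we get $\|\hat p\|_{L^2(\omega_\beta)}\leqslant C^m$, and so $H\leqslant Cm$ by (5.2). Harnack's inequality, applied to $Cm-H$, yields $H\geqslant-Cm$ on $\{0\}\cup[t_2,\kappa]$.

At the origin, this gives $|p(0)|\geqslant\Gamma_0^k\mathrm e^{-Cm}$, while (5.2) gives $|p(0)|\leqslant\sqrt{(2k+1)Z}\,\Gamma_0^k$. At $t_{m+1}$, we have $g(t_{m+1})\geqslant\log\Gamma-C/m$ and $t_{m+1}-\theta_l\geqslant cm^{-2}$. Thus, by (5.4) and (5.5),
$$|p(t_{m+1})|\geqslant\Gamma^k\,\mathrm e^{-C\Lambda_k}.$$
These bounds hold for both choices of $p$. Therefore, for $j=2k-1$ and $j=2k$,
$$\|f_j\|\geqslant Z^{-1/2}\,\Gamma^{-\ell_{m+1}}\,|f_j(t_{m+1})|\geqslant\Gamma^{-k}\Big(\frac\Gamma{\Gamma_0}\Big)^{2k}\mathrm e^{-C\Lambda_k}=R^k\,\mathrm e^{-C\Lambda_k}.\qquad\square$$

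## 6. Convergence of TFQMR

### 6.1. The critical case

For $\kappa=9$, Theorem 4.1 shows that any given CGS residual can be of order one. However, this cannot happen for all steps of a long run. In fact, the loss $\mathrm e^{-C\Lambda_j}$ in (5.3) is unavoidable.

**Proposition 6.1.** *There is an absolute constant $n_0$ such that, for $n\geqslant n_0$ and every probability measure on $[1,9]$ with $J>3n$,*
$$\min_{n\leqslant k\leqslant3n}\|\phi_k^2\|<2\,\mathrm e^{-\Lambda_n/6}.$$

**Proof.** Set $L:=\frac16\Lambda_n$, and suppose that $\|\phi_k^2\|\geqslant2\mathrm e^{-L}$ for $n\leqslant k\leqslant3n$. We derive a contradiction for large $n$. All requirements on the size of $n$ are independent of $\mu$.

Let $\rho_k:=\|\phi_k\|$ and $q_k:=\rho_k\phi_k$. Then $\int q_k^2\,\mathrm d\mu=\rho_k^4$, and $|q_k|\leqslant360$ on $[1,9]$ by (3.8). Recall that $\phi_l$ minimizes $\int\psi^2\lambda^{-1}\,\mathrm d\mu$ among real $\psi\in\mathscr P_l$ with $\psi(0)=1$. Comparison with $\phi_k$ times a Chebyshev polynomial for $[1,9]$ gives
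$$\rho_l^2\leqslant36\cdot4^{k-l}\rho_k^2,\qquad l\geqslant k. \tag{6.1}$$

For $n\leqslant k\leqslant3n$, let $B_k$ be the subset of $[1,9]$ on which $|q_k|\geqslant\mathrm e^{-L}$. Then
$$4\mathrm e^{-2L}\rho_k^4\leqslant\int q_k^4\,\mathrm d\mu\leqslant\mathrm e^{-2L}\rho_k^4+360^4\mu(B_k),$$
and hence $\mu(B_k)\geqslant\mathrm e^{-3L}\rho_k^4$. The function $\sum_{l=k}^{3n}q_l^2/\rho_l^4$ has integral at most $2n+1$. So there is a point $\lambda_k\in B_k$ at which it is at most $(2n+1)/\mu(B_k)$. With (6.1), we obtain
$$|q_k(\lambda_k)|\geqslant\mathrm e^{-L},\qquad |q_l(\lambda_k)|\leqslant\mathrm e^{2L-(l-k)}\quad\text{for } k\leqslant l\leqslant3n. \tag{6.2}$$

Next, we apply (3.8) at these points. It gives $c_0n\,\xi(\lambda_k)\leqslant L+\log360$. Since $\xi(\lambda)=(9-\lambda)/(8\lambda)$, it follows that
$$9-n^{-1/3}\leqslant\lambda_k\leqslant9. \tag{6.3}$$
Let $m$ be the number of zeros of $q_{3n}$ in $I:=[9-n^{-1/6},9]$. For $k=3n$ and $\lambda=\lambda_{3n}$, each of them contributes a factor of at most $n^{-1/6}$ to (3.8). Thus $\mathrm e^{-L}\leqslant360\,n^{-m/6}$, and so
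$$m\leqslant\frac{7L}{\log n}<\frac n{5L}. \tag{6.4}$$

Let $\mathscr K$ consist of the indices $n,\ n+\lceil4L\rceil,\ n+2\lceil4L\rceil,\ldots$ that do not exceed $2n$. It has more than $n/(5L)$ elements. For $k<l$ in $\mathscr K$, we have $|q_l(\lambda_k)|\leqslant\mathrm e^{-2L}$ and $|q_l(\lambda_l)|\geqslant\mathrm e^{-L}$, by (6.2). Markov's inequality gives $|q_l'|\leqslant360n^2$ on $[1,9]$, and therefore $|\lambda_k-\lambda_l|>2\mathrm e^{-2L}$. By (6.4), there is consequently an index $k\in\mathscr K$ for which $\lambda_k$ has distance at least $\mathrm e^{-2L}$ from all zeros of $q_{3n}$ in $I$.

For this index, we estimate separately the factors that belong to zeros inside and outside $I$. Using (6.3) and (6.4), we find
$$\left|\frac{q_{3n}(\lambda_k)}{q_{3n}(\lambda_{3n})}\right|\geqslant\mathrm e^{-2Lm}\,(1-n^{-1/6})^{3n}\geqslant\exp\big(-\tfrac7{18}n-o(n)\big).$$
On the other hand, by (6.2), this quotient is at most $\mathrm e^{3L-n}$. This is the desired contradiction. □

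### 6.2. The main result

We can now answer the question raised in Section 1.

**Theorem 6.2.** *Write $E_n:=E_n^{\rm TFQMR}(\kappa)$. Then $E_n\to0$ if, and only if, $\kappa\leqslant9$. More precisely, the following statements hold.*

(i) *If $1<\kappa<9$, then for $n\geqslant1$ and $k\geqslant2$,*
$$E_n\leqslant120\sqrt{\kappa(n+1)}\,R^{\lfloor n/2\rfloor},\qquad E_{2k-1}+E_{2k}\geqslant R^k\,\mathrm e^{-C\Lambda_k}.$$
*In particular, $\limsup_{n\to\infty}E_n^{1/n}=\sqrt R<1$.*

(ii) *If $\kappa=9$, then for all sufficiently large $n$,*
$$\mathrm e^{-C\sqrt{n\log n}}\leqslant E_n\leqslant\mathrm e^{-c\sqrt{n\log n}}.$$

(iii) *If $\kappa>9$, then there is a constant $\varepsilon=\varepsilon(\kappa)>0$ with the following property. For every $N$, the $N\times N$ Jacobi matrix $T_N$ of $\mu_*$ is positive definite with condition number at most $\kappa$, and the TFQMR residuals for $r_0=s_0=e_1$ satisfy*
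$$\|r_n\|_2\geqslant\varepsilon\|r_0\|_2,\qquad n=0,1,\ldots,N-1.$$

**Proof.** The upper bound in (i) follows from (2.5) and (3.9). The upper bound in (ii) follows from (2.5) and Proposition 6.1, applied with $\lfloor n/6\rfloor$ in place of $n$. Here we may assume $n\leqslant2J-2$, and then $3\lfloor n/6\rfloor<J$.

For the lower bounds, we take $\mu=\mu_*$ and use (2.4). If $\kappa\leqslant9$, then $R\leqslant1$, and (5.3) gives
$$\tau_n^2\geqslant R^n\,\mathrm e^{-C\Lambda_n},\qquad n\geqslant2.$$
For $\kappa=9$, the lower bound in (ii) now follows from $\|\psi_n\|\geqslant\tau_n^2$. The lower bound in (i) follows from the last inequality in (2.5), with $n=2k$, together with (3.9).

If $\kappa>9$, then $R>1$. By (5.3), the series $\sum_j\|f_j\|^{-2}$ converges. Let $1/\varepsilon$ be its sum. Then $\|\psi_n\|\geqslant\tau_n^2\geqslant\varepsilon$ for all $n$. □

In case (iii), even $\sum_j\|f_j\|^{-1}$ converges, so that $\psi_n$ has a nonzero limit in $L^2(\mu_*)$. Thus, for the bounded positive definite operator of multiplication by $\lambda$ on $L^2(\mu_*)$, with $r_0=s_0=1$, the TFQMR iterates converge in norm to a vector that does not solve the system. No breakdown occurs.

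We remark that TFQMR is slower than CG in the worst case for every $\kappa>1$. Indeed, $\mathrm e^{-2h}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ in (3.6), and so (3.3) and (3.6), with $\alpha=0$, show that $\sqrt R$ exceeds this number. For $\kappa=3$, the two factors are $\sqrt2-1$ and $2-\sqrt3$.

## 7. Zeros of the quasi-kernel polynomials

In [3], zeros of quasi-kernel polynomials were considered as approximations to eigenvalues. For positive definite matrices, the zeros of the true kernel polynomials lie in $[1,\kappa]$. We show that those of the TFQMR polynomials can behave quite differently.

We need the following special case of a theorem of Blatt, Saff and Simkani [2]. Let $\mathscr E$ be a filled ellipse, and let $P_n$ be monic polynomials of degree $n$ with $\limsup_n\max_{\mathscr E}|P_n|^{1/n}\leqslant\operatorname{cap}\mathscr E$. If each compact subset of the interior of $\mathscr E$ contains only $o(n)$ zeros of $P_n$, then the normalized zero counting measures converge weakly to the equilibrium measure of $\mathscr E$.

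**Corollary 7.1.** *Let $\kappa>9$ and $\mu=\mu_*$. Then the normalized zero counting measures of $\psi_n$ converge weakly to the equilibrium measure on the ellipse*
$$\mathrm e^{g(z)}=\Gamma/\Gamma_0 ,$$
*which has foci $1$ and $\beta$ and encloses the origin. In particular, a positive proportion of the zeros lies in the left half-plane.*

**Proof.** Set $\varrho:=\Gamma/\Gamma_0=\Gamma_0R$ and $\mathscr E:=\{z\mid\mathrm e^{g(z)}\leqslant\varrho\}$. The capacity of $\mathscr E$ is $a\varrho$. Since $R>1$, the origin is an interior point. By (5.2) and Proposition 5.1,
$$\frac{|f_j(z)|}{\|f_j\|^2}\leqslant\Big(\frac{\mathrm e^{g(z)}}\varrho\Big)^j\mathrm e^{o(j)},\qquad\text{uniformly in } z.$$
Hence $S_n:=\psi_n/\tau_n^2$ satisfies $\max_{\mathscr E}|S_n|\leqslant\mathrm e^{o(n)}$. Moreover, $S_n$ converges locally uniformly in the interior of $\mathscr E$, and the limit is positive at the origin. By Hurwitz's theorem, the number of zeros in each compact subset of the interior remains bounded.

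From (3.9) and $\|f_{2k-1}\|^2\leqslant\|f_{2k-2}\|\,\|f_{2k}\|$, we have $\|f_n\|\leqslant CR^{n/2}$. Together with Proposition 5.1, this shows that the leading coefficient of $S_n$ has modulus at least $(a\Gamma_0)^{-n}R^{-n}\mathrm e^{-o(n)}=(a\varrho)^{-n}\mathrm e^{-o(n)}$. Thus the theorem of [2] applies to the monic multiples of $S_n$. □

By (2.4), $\psi_n$ is the $n$th TFQMR polynomial for each of the real symmetric matrices $T_N$, $N>n$, with $r_0=s_0=e_1$.

## 8. Concluding remarks

We have determined when the quasi-kernel polynomials of TFQMR converge uniformly on Hermitian positive definite systems, for exact arithmetic and $s_0=\overline{r_0}$. The threshold is $\kappa=9$, and the threshold itself belongs to the convergent side. Above it, the worst-case number of iterations needed for a sufficiently small fixed tolerance is at least the order $N$ of the matrix. By finite termination, it is at most $2N-1$. Standard QMR solves the same systems in a number of steps that is independent of $N$. The failure is therefore due to the product basis that is used to avoid the transpose.

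The extremal systems have starting residuals with very small components along some eigenvectors near the top of the spectrum. Our results describe the worst case, and they make no claim about typical right-hand sides, other choices of $s_0$, or finite precision arithmetic. For $\kappa<9$, the lower bound in Theorem 6.2 concerns pairs of consecutive steps, which is enough to determine the asymptotic convergence factor. For $\kappa=9$, we have not determined the constant in the exponent.

## References

[1] B. Beckermann and A.B.J. Kuijlaars, Superlinear convergence of conjugate gradients, *SIAM J. Numer. Anal.* **39** (2001) 300–329.

[2] H.-P. Blatt, E.B. Saff and M. Simkani, Jentzsch–Szegő type theorems for the zeros of best approximants, *J. London Math. Soc. (2)* **38** (1988) 307–316.

[3] R.W. Freund, Quasi-kernel polynomials and their use in non-Hermitian matrix iterations, *J. Comput. Appl. Math.* **43** (1992) 135–158.

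[4] R.W. Freund, Quasi-kernel polynomials and convergence results for quasi-minimal residual iterations, RIACS Technical Report 92.07, NASA Ames Research Center, 1992.

[5] R.W. Freund, A transpose-free quasi-minimal residual algorithm for non-Hermitian linear systems, *SIAM J. Sci. Comput.* **14** (1993) 470–482.

[6] D. Halikias, M.E. Hochstenbach and A. Townsend, Transpose-free linear algebra, arXiv:2606.01335, 2026.

[7] L.H. Loomis, A note on the Hilbert transform, *Bull. Amer. Math. Soc.* **52** (1946) 1082–1086.

[8] G.G. Lorentz, Approximation by incomplete polynomials (problems and results), in: E.B. Saff and R.S. Varga, Eds., *Padé and Rational Approximation* (Academic Press, New York, 1977) 289–302.

[9] N.M. Nachtigal, S.C. Reddy and L.N. Trefethen, How fast are nonsymmetric matrix iterations?, *SIAM J. Matrix Anal. Appl.* **13** (1992) 778–795.

[10] E.B. Saff, J.L. Ullman and R.S. Varga, Incomplete polynomials: an electrostatics approach, in: E.W. Cheney, Ed., *Approximation Theory III* (Academic Press, New York, 1980) 769–782.

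[11] P. Sonneveld, CGS, a fast Lanczos-type solver for nonsymmetric linear systems, *SIAM J. Sci. Statist. Comput.* **10** (1989) 36–52.

[12] H.A. van der Vorst, The convergence behaviour of preconditioned CG and CG-S in the presence of rounding errors, in: O. Axelsson and L.Yu. Kolotilina, Eds., *Preconditioned Conjugate Gradient Methods*, Lecture Notes in Math. **1457** (Springer, Berlin, 1990) 126–136.

[13] H.A. van der Vorst, Bi-CGSTAB: a fast and smoothly converging variant of Bi-CG for the solution of nonsymmetric linear systems, *SIAM J. Sci. Statist. Comput.* **13** (1992) 631–644.

[14] L. Zhou and H.F. Walker, Residual smoothing techniques for iterative methods, *SIAM J. Sci. Comput.* **15** (1994) 297–312.
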